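\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RT}{R^{\rm TIN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Phase Uncertainty\\ in the Dirty Paper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dirty paper channel is studied for a real Gaussian interference which is known at the transmitter and is rotated by an iid phase known only at the receiver.
Approximate capacity is available for a two-valued phase, where knowing the interference increases the pre-log, and for a uniform phase, where it is worth a bounded number of bits.
We determine how fast this gain must be lost in between.
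Let $T$ be the smaller of the signal-to-noise and interference-to-noise ratios.
If no arc of length $1/M$ has probability above $\Lambda/M$, and $M\ge 6\Lambda$, capacity exceeds the rate of treating interference as noise by at most $\frac16\log(1+T/M^6)+\ep\log M$ plus a constant depending only on $\ep>0$ and $\Lambda$.
An explicit set of $M$ equiprobable phases, with $\Lambda=20$, attains the first term to within an absolute constant at all powers.
For singular phase distributions, we show that the gain is bounded when the correlation dimension exceeds $1/2$, and that it can grow logarithmically along a sequence of powers below $1/3$. The range in between is left open.
The outer bounds rest on an extension of the Bourgain--Demeter decoupling inequality for the cone from functions to matrices.
\end{abstract}

\section{Introduction}

Cooperating base stations can share their codewords, and each of them can then pre-code against the interference caused by the others.
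The codeword alone does not determine this interference, which reaches the user with a phase that the user can measure but the base station often cannot.
It is therefore important to know how much phase uncertainty pre-coding can tolerate.

The capacity of a channel with non-causal state knowledge at the transmitter was found by Gel'fand and Pinsker \cite{GP}, and receiver side information was added by Cover and Chiang \cite{CC}.
Costa \cite{Costa} proved that a perfectly known additive Gaussian interference costs nothing.
Losses due to imperfect knowledge were established by Khisti et al.\ \cite{Khisti} and, for an unknown phase, by Grover and Sahai \cite{GS}.
Rini and Shamai \cite{RS14} considered a real interference with a fast fading phase, and approximated capacity for the least and the most uncertain distributions.
At equal signal and interference power, the pre-log is $3/4$ for two equiprobable phases and $1/2$ for a uniform phase.
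Their later work on real fading \cite{RS18} covers, among others, distributions with a dominant value or with exponentially spaced values.
These results do not say how the uniform case is approached as the number of phases grows.

We answer this question for phases that are spread around the circle at resolution $1/M$.
Let $T$ be the smaller of the signal and interference powers, with unit noise power.
The largest gain over treating interference as noise that such a distribution allows is
\begin{equation}\label{eq:law}
\frac16\log\left(1+\frac{T}{M^6}\right),
\end{equation}
to within a gap that is $o(\log M)$ and does not depend on the powers.
Thus each bit of phase uncertainty removes one bit from the best possible gain, until the gain is exhausted at $M\approx T^{1/6}$.
This is much earlier than the value $M\approx T^{1/2}$ suggested by comparing the spacing of the phases with the noise level.
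We also show that the gain is bounded for every distribution of correlation dimension above $1/2$, such as the middle-third Cantor distribution, and that this fails for some distributions at every exponent below $1/3$.

The outer bounds reduce to a question on projections of a finite set in $\R^3$ along the rays of a cone.
Decoupling \cite{BD} has been applied to such projections by Gan et al.\ \cite{GGG}, and to the related problem of circle tangencies by Maldague and Ortiz \cite{MO}.
In those works it is applied to a scalar function built from tubes or planks.
We apply it to the matrix of the probabilities with which the receiver confuses two points. This requires a version for Schatten norms, which we prove.

Section~\ref{sec:model} describes the channel and Section~\ref{sec:related} recalls earlier results.
Section~\ref{sec:spread} establishes \eqref{eq:law}, and Section~\ref{sec:singular} treats singular distributions.
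Section~\ref{sec:conclusion} lists what remains open.
The longer proofs are outlined in the text and given in full in the appendices.

\section{Dirty Paper Channel with Phase Fading}\label{sec:model}

The Dirty Paper Channel with Phase Fading (DPC-PF) of \cite{RS14} has output
\begin{equation}\label{eq:channel}
Y_j=X_j+e^{i\theta_j}S_j+Z_j .
\end{equation}
The complex input has average power at most $P$.
The interference $S_j\sim\mathcal N(0,Q)$ is real, and the noise is $Z_j\sim\mathcal{CN}(0,1)$.
The interference, noise and phase sequences are iid and mutually independent.
The transmitter knows the interference non-causally, the receiver knows the phases, and both know the phase distribution $P_\theta$.

We write $C$ for the capacity and $T=\min\{P,Q\}$.
Treating Interference as Noise (TIN) with a circularly symmetric Gaussian input attains, for every $P_\theta$,
\[
\RT=\frac12\log(1+P)+\frac12\log\left(1+\frac{P}{1+2Q}\right).
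\]

Let $\chi(r)$ be the probability that two independent phases are within distance $r$ on the circle.
Two classes of distributions are considered.
\begin{itemize}
\item $P_\theta$ is \emph{$(M,\Lambda)$-spread}, for $M,\Lambda\ge1$, if every closed arc of length $1/M$ has probability at most $\Lambda/M$.
Every closed arc of length $r$ then has probability at most
\begin{equation}\label{eq:arc}
\Lambda(r+1/M).
\end{equation}
Any distribution invariant under rotation by $2\pi/M$ is $(M,1)$-spread. Examples are $M$ equally spaced equiprobable phases and the uniform distribution.
\item $P_\theta$ has \emph{exponent $s$}, with constant $\Lambda$, if $\chi(r)\le\Lambda r^s$ for all $r>0$.
The supremum of such $s$ is the (lower) correlation dimension of $P_\theta$.
\end{itemize}

Logarithms are in base two, $H$ is entropy and $h$ is differential entropy.
The notation $a\lesssim b$ means $a=O(b)$. Implied constants never depend on $P$, $Q$ or $M$.
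For a matrix, $\|A\|_p$ is the $\ell^p$ norm of its singular values, so that $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm.

\section{Related Results}\label{sec:related}

\begin{thm}[\textbf{Capacity of the DPC-PF} \cite{GP,CC}]\label{th:GP}
The capacity of \eqref{eq:channel} is
\[
C=\sup\ I(U;Y|\theta)-I(U;S),
\]
where $(U,S)$ is independent of $(\theta,Z)$, $X$ is a function of $(U,S)$, and $\E|X|^2\le P$.
\end{thm}

This expression has been approximated in the two extreme cases.

\begin{thm}[\textbf{Binomial and Uniform Phase} \cite{RS14}]
If $\theta=\pm\Delta$ with equal probabilities and $\pi/4\le\Delta\le\pi/2$, then $C=\frac34\log(1+P)+O(1)$ for $Q=P$.
If $\theta$ is uniform, then $C=\RT+O(1)$ for all $P$ and $Q$.
\end{thm}

For $v=(x,s)\in\mathbb C\times\R=\R^3$, call $s$ the \emph{height} of $v$ and put
\[
\pi_\theta v=x+e^{i\theta}s .
\]
The kernels of these maps are the rays of the cone $|x|=|s|$.
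The next result is recalled only for comparison. In it, $\dim$ is Hausdorff dimension.

\begin{thm}[\textbf{Restricted Projections} \cite{GGG}]\label{th:GGG}
For a Borel set $F\subset\R^3$ and $0\le u<2$,
\[
\dim\{\theta:\dim\pi_\theta F<u\}\le\max\{1+u-\dim F,0\}.
\]
\end{thm}

Besides H\"older's inequality for the norms $\|\cdot\|_p$, we use one classical matrix inequality.

\begin{thm}[\textbf{Araki--Lieb--Thirring Inequality} \cite{Araki}]\label{th:ALT}
For positive semidefinite $W,W'$ and $r\ge1$,
\[
\tr\big[(W^{1/2}W'W^{1/2})^r\big]\le\tr(W^rW'^r).
\]
\end{thm}

\section{Spread Phase Fading}\label{sec:spread}

We first remove the auxiliary variable from Th.~\ref{th:GP}.
Call a finite set in $\R^3$ \emph{admissible} if the heights of any two of its points differ by a nonzero integer.
For a random point $V$ independent of $\theta$, let $\Pi$ be the half-open unit square of the integer grid that contains $\pi_\theta V$. Define
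\[
G(n)=\sup H(V|\Pi,\theta),
\]
where $V$ ranges over all distributions on admissible sets of at most $n$ points.

\begin{lem}[\textbf{Equivocation Outer Bound}]\label{lem:equiv}
For every $P_\theta$, $\ C\le\RT+G(\lceil\sqrt T\rceil)+O(1)$, with an absolute constant.
\end{lem}
\begin{IEEEproof}
The point $V$ is the pair $(X,S)$, conditioned on $U$, on the fractional part of $S$, and on a coarse quantization of $S$. See Appendix~\ref{app:equiv}.
\end{IEEEproof}

Pre-coding therefore helps only if, for typical phases, many pairs $(X,S)$ produce nearly the same output.
The difference of two such pairs lies near the cone, and the next theorem limits how often this can occur.

A finite matrix is \emph{placed} in $\R^k$ if each row $r$ and each column $c$ is assigned a point, $\zeta_r$ or $\zeta_c$. These points need not be distinct.
It is \emph{supported in} a set $F$ if $\zeta_r-\zeta_c\in F$ whenever its $(r,c)$ entry is nonzero.
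Let $\mathcal I_\ell$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-\ell}$.
For $L\ge1$ and $I\in\mathcal I_\ell$, define
\begin{align*}
\mathcal P_I&=\{(u,u^2+e):\ \operatorname{dist}(u,I)\le L2^{-\ell},\ |e|\le L4^{-\ell}\}\subset\R^2,\\
\mathcal C_I&=\{\alpha(1,\zeta):\ \zeta\in\mathcal P_I,\ 1/L\le|\alpha|\le L\}\subset\R^3 .
\end{align*}

\begin{thm}[\textbf{Matrix Decoupling for the Cone}]\label{th:dec}
Let $A_I$, $I\in\mathcal I_\ell$, be matrices with the same rows, columns and placement, with $A_I$ supported in $\mathcal C_I$. For every $\ep>0$,
\begin{equation}\label{eq:dec}
\Big\|\sum_IA_I\Big\|_6\lesssim_{\ep,L}2^{\ep\ell}\Big(\sum_I\|A_I\|_6^2\Big)^{1/2}.
\end{equation}
The constant does not depend on the size or the placement of the matrices.
\end{thm}
\begin{IEEEproof}
The scalar analogue is due to Bourgain and Demeter \cite{BD}.
Inequalities of this form for matrices appear in the theory of non-commutative $\Lambda(p)$ sets \cite{Har}.
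For the parabola we follow the bilinear iteration of Li \cite{Li} and Guo et al.\ \cite{GLYZ}, replacing its pointwise steps by trace inequalities.
We then pass to the cone by the iteration of Pramanik and Seeger \cite{PS}, as in \cite{BD}.
Appendix~\ref{app:dec} contains the complete argument.
\end{IEEEproof}

Let $V'$ be drawn from the conditional distribution of $V$ given $(\Pi,\theta)$, conditionally independently of $V$.
Let $D$ be the difference of the heights of $V$ and $V'$.

\begin{lem}[\textbf{Probability of Confusion}]\label{lem:conf}
Let $V$ have a finitely supported distribution $\nu$, and let $d\ge1$ be a power of two.
Suppose that every dyadic cube of side $d$ contains at most $n$ points of the support.
Then, for every $P_\theta$, every set $\mathcal E$, every $\kappa\in[d^{-1/2},1]$ and every $\ep>0$,
\[
\Pb\big[V,V'\in\mathcal E,\ d\le|D|<2d\big]\lesssim_\ep\nu(\mathcal E)\,\kappa^{-\ep}\big(n\,\chi(\kappa)^2\chi(1/d)\big)^{1/6}.
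\]
\end{lem}
\begin{IEEEproof}
For a fixed phase, the passage from $V$ to $V'$ is described by an orthogonal projection matrix.
We average these matrices over arcs of length about $\kappa$ and apply Th.~\ref{th:dec}. See Appendix~\ref{app:conf}.
\end{IEEEproof}

\begin{thm}[\textbf{Outer Bound}]\label{th:outer}
If $P_\theta$ is $(M,\Lambda)$-spread and $M\ge6\Lambda$, then for all $P,Q$ and $0<\ep<1$,
\[
C\le\RT+\frac16\log\left(1+\frac{T}{M^{6(1-\ep)}}\right)+O_{\ep,\Lambda}(1).
\]
\end{thm}
\begin{IEEEproof}
Put $n_0=M^{3(1-\ep)}$.
Lem.~\ref{lem:conf} shows that an admissible set of at most $n_0$ points has bounded equivocation.
A set of $n$ points can be cut into cells of at most $n_0$ points so that the equivocation of the cell is at most $\frac13\log(1+n/n_0)+O(1)$.
Both steps are proved in Appendix~\ref{app:outer}.
\end{IEEEproof}

In particular, if $P_\theta$ is invariant under rotation by $2\pi/M$ and $M\ge\max\{6,T^{1/6+\ep}\}$, then TIN is within $O_\ep(1)$ bits of capacity.

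We next construct phases for which the outer bound is nearly attained. Let
\[
\xi=2^{1/3},\qquad\omega=\xi e^{i\pi/3},\qquad\varphi(t)=2\arg(1+\omega t),\quad t\in[0,1].
\]
The range of $\varphi$ lies in $[0,2\pi/3]$, and $\varphi'(t)=\sqrt3\,\xi/(1+\xi t+\xi^2t^2)$ lies between $1/2$ and $3$.

\begin{thm}[\textbf{Lattice Alignment Inner Bound}]\label{th:inner}
There is an absolute constant $c_0\ge1$ with the following property.
Let $m,n\ge1$ and $c_0n^6\le T$.
Suppose that $\theta=\varphi(t)$, where $t$ is almost surely within $n^{-3}$ of a fraction in $[0,1]$ with denominator at most $m$. Then
\[
C\ge\RT+\log(n/m^2)-O(1),
\]
with an absolute constant.
\end{thm}
\begin{IEEEproof}
The transmitter adds to a Gaussian codeword a signal that completes the interference to a point near a lattice in $\R^3$.
Each phase $\varphi(q/p)$ annihilates a short lattice vector, so that about $n^3$ interference values produce only $O(n^2m^2)$ outputs.
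The short vectors are the integer points of a cone, as in Wolff's example of many tangent circles \cite{Wolff}.
The use of rationally independent coefficients is borrowed from real interference alignment \cite{Mot}.
See Appendix~\ref{app:inner}.
\end{IEEEproof}

List the reduced fractions in $[0,1]$ by increasing denominator, breaking ties by size.
The \emph{Farey distribution of size $M$} is uniform on the images under $\varphi$ of the first $M$ of them. It does not depend on $P$ or $Q$.

\begin{thm}[\textbf{Gap between Inner and Outer Bounds}]\label{th:gap}
Let $\Lambda\ge20$, let $M\ge6\Lambda$ be an integer, and let $0<\ep<1$.
Let $C^*$ be either the capacity under the Farey distribution of size $M$, or the supremum of the capacity over all $(M,\Lambda)$-spread distributions. For all $P$ and $Q$,
\[
-O(1)\le C^*-\RT-\frac16\log\left(1+\frac{T}{M^6}\right)\le\ep\log M+O_{\ep,\Lambda}(1).
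\]
\end{thm}
\begin{IEEEproof}
At least $m^2(1-\sum_{p\ \rm prime}p^{-2})\ge m^2/2$ pairs in $\{1,\dots,m\}^2$ are coprime.
Hence at least $m^2/4$ reduced fractions in $[0,1]$ have denominator at most $m$, and the first $M$ have denominator at most $3\sqrt M$.
These fractions are $1/(9M)$-separated, so their phases are $1/(18M)$-separated.
The Farey distribution is therefore $(M,20)$-spread.

The upper bound now follows from Th.~\ref{th:outer}.
For the lower bound, use $C\ge\RT$ and, when $T\ge c_0$, Th.~\ref{th:inner} with $n=(T/c_0)^{1/6}$ and $m=3\sqrt M$.
\end{IEEEproof}

\section{Singular Phase Fading}\label{sec:singular}

We now consider distributions that are uncertain at every resolution but need not have a density.

\begin{thm}[\textbf{Finite Gap above Exponent One Half}]\label{th:half}
If $P_\theta$ has exponent $s>1/2$ with constant $\Lambda$, then for all $P$ and $Q$,
\[
\RT\le C\le\RT+O_{s,\Lambda}(1).
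\]
\end{thm}
\begin{IEEEproof}
An admissible set has at most $d$ points in a dyadic cube of side $d$.
Lem.~\ref{lem:conf} with $\kappa=d^{-1/2}$ gives
\[
\Pb[d\le|D|<2d]\lesssim d^{\ep+(1-2s)/6}.
\]
For small $\ep$ the exponent is negative, and so $\E\log(1+|D|)=O(1)$.
Comparison with the distribution proportional to $(1+|j|)^{-2}$ shows that every integer random variable satisfies
\begin{equation}\label{eq:int}
H(D)\le2\,\E\log(1+|D|)+O(1).
\end{equation}
A point of an admissible set is determined by its height. Hence
\[
H(V|\Pi,\theta)=H(V|\Pi,\theta,V')\le H(V|V')\le H(D)=O(1),
\]
and Lem.~\ref{lem:equiv} concludes the proof.
\end{IEEEproof}

For example, the middle-third Cantor distribution on an arc has exponent $\log2/\log3>1/2$.
It is supported on a set of length zero, yet its capacity is within a constant of that of the uniform phase.
Some lower bound on the exponent is necessary.

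\begin{thm}[\textbf{Pre-Log Gain below Exponent One Third}]\label{th:third}
For all $0<s<s'<1/3$ there is a distribution of exponent $s$ such that
\[
\limsup_{P=Q\to\infty}\frac{C}{\log P}\ge\frac23-\frac{s'}2>\frac12 .
\]
\end{thm}
\begin{IEEEproof}
The distribution is placed on numbers that are well approximated by fractions at a sparse sequence of scales, in the manner of Kaufman and Mattila \cite{KM}.
Th.~\ref{th:inner} applies at each of these scales. See Appendix~\ref{app:third}.
\end{IEEEproof}

Lem.~\ref{lem:conf} also has a purely geometric consequence.
When $u=\dim F<2$, Th.~\ref{th:GGG} gives only the trivial bound $1$.

\begin{cor}[\textbf{Exceptional Phases}]\label{cor:exc}
For every compact $F\subset\R^3$,
\[
\dim\{\theta:\dim\pi_\theta F<\dim F\}\le\tfrac12\dim F .
\]
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:exc}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

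For a real Gaussian interference whose phase is spread at resolution $1/M$, the largest possible value of knowing the interference is $\frac16\log(1+T/M^6)$, to within $o(\log M)$ bits uniformly in the powers.
Three questions remain.
The exponent above which the gain is always bounded has been located in $[1/3,1/2]$, but not determined.
We do not know whether the term $\ep\log M$ in Th.~\ref{th:gap} can be removed.
Finally, the inner bound uses phases with arithmetic structure, and we do not claim that equally spaced phases attain it.

\appendices

\section{Proof of Lem.~\ref{lem:equiv}}\label{app:equiv}

If $T<1$, then $C\le\log(1+P)\le\RT+O(1)$. Assume that $T\ge1$.
The rate in Th.~\ref{th:GP} equals
\[
\big[h(Y|\theta)-h(S)\big]+\big[h(S|U)-h(Y|U,\theta)\big].
\]
The real and imaginary parts of $e^{-i\theta}Y$ have second moments $O(1+P+Q)$ and $O(1+P)$.
The first bracket is therefore at most $\RT+O(1)$.

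Let $U'=(U,S-\lfloor S\rfloor)$. Given $U'$, the variable $S$ is discrete.
The fractional part has nonpositive differential entropy, so $h(S|U)\le H(S|U')$. Moreover,
\[
h(Y|U,\theta)\ge h(Y|U',\theta)=h(Z)+H(S|U')-H(S|Y,U',\theta).
\]
The second bracket is thus at most $H(S|Y,U',\theta)+O(1)$.

Put $n=\lceil\sqrt T\rceil$, $K=\lfloor S/n\rfloor$ and $V=(X,S)$.
If $Q\le P$, then $K$ has bounded second moment.
If $P<Q$, the same is true of $K-\lfloor\Re(e^{-i\theta}Y)/n\rfloor$.
In both cases \eqref{eq:int} gives $H(K|Y,\theta)=O(1)$.
Similarly $H(\Pi|Y)=O(1)$, because $Y-\pi_\theta V=Z$. Hence
\[
H(S|Y,U',\theta)\le H(V|\Pi,\theta,U',K)+O(1).
\]
Given $(U',K)$, the point $V$ lies in an admissible set of $n$ points and is independent of $\theta$.
The last entropy is therefore at most $G(n)$.

\section{Proof of Th.~\ref{th:dec}}\label{app:dec}

Constants in this appendix may depend on $L$.
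We first treat matrices placed in $\R^2$, with $A_I$ supported in $\mathcal P_I$.
For a union $J$ of intervals of $\mathcal I_\ell$, write
\[
A_J=\sum_{I\subset J}A_I,\qquad W_J=A_JA_J^*,\qquad w_J^2=\sum_{I\subset J}\|A_I\|_6^2 .
\]
Let $D_\ell$ be the least constant such that $\|A_{[0,1)}\|_6\le D_\ell\,w_{[0,1)}$ for all such families. Clearly $D_\ell\le2^{\ell/2}$.
We shall prove that
\begin{equation}\label{eq:par}
D_\ell\lesssim_\ep2^{\ep\ell}.
\end{equation}

\emph{Rescaling.}
An affine map can be applied to all supports at once: apply it to the row positions, and apply its linear part to the column positions.
For a union $J=[c,c+2^{-j})$ of intervals of $\mathcal I_\ell$, the map
\[
\Phi_J(\zeta)=\big(2^j(\zeta_1-c),\ 4^j(\zeta_2-2c\zeta_1+c^2)\big)
\]
takes the sets $\mathcal P_I$, $I\subset J$, to those of level $\ell-j$. Hence
\begin{equation}\label{eq:resc}
\|A_J\|_6\le D_{\ell-j}\,w_J .
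\end{equation}

\emph{Bilinear constants.}
For $2\le a,b\le\ell$, let $B(a,b)$ be the least constant such that, for all families of level $\ell$,
\[
\tr(W_JW_{J'}^2)\le B(a,b)^6\,w_J^2\,w_{J'}^4
\]
whenever $J\in\mathcal I_a$ and $J'\in\mathcal I_b$ are at distance at least $1/4$. We claim that
\begin{align}
B(a,b)&\le D_{\ell-a}^{1/3}D_{\ell-b}^{2/3},\label{eq:B1}\\
B(a,b)&\le B(b,a)^{1/2}D_{\ell-b}^{1/2},\label{eq:B2}\\
B(a,b)&\lesssim B(2b,b)\qquad\text{if }a\le2b\le\ell.\label{eq:B3}
\end{align}
Inequality \eqref{eq:B1} follows from H\"older's inequality and \eqref{eq:resc}.
For \eqref{eq:B2}, the Cauchy--Schwarz inequality gives
\[
\tr(W_JW_{J'}^2)\le\|W_{J'}^{1/2}W_J\|_2\,\|W_{J'}^{3/2}\|_2=\tr(W_{J'}W_J^2)^{1/2}\,\|A_{J'}\|_6^3 ,
\]
and we again use \eqref{eq:resc}.

For \eqref{eq:B3}, note that $\tr(W_JW_{J'}^2)=\|W_{J'}A_J\|_2^2$.
Split $J$ into intervals $K\in\mathcal I_{2b}$, with left endpoints $u_K$.
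Fix $u'\in J'$ and consider the affine function $f(\zeta)=\zeta_2-2u'\zeta_1+u'^2$, for which $f(u,u^2+e)=(u-u')^2+e$.
It is $O(4^{-b})$ on the support of $A_{J'}$, and it is $(u_K-u')^2+O(4^{-b})$ on the support of $A_K$.
If the $(r,c)$ entry of $A_{J'}A_{J'}^*A_K$ is nonzero, then $\zeta_r-\zeta_c=z_1-z_2+z_3$, with $z_1,z_2$ in the first support and $z_3$ in the second. Therefore
\[
f(\zeta_r-\zeta_c)=f(z_1)-f(z_2)+f(z_3)=(u_K-u')^2+O(4^{-b}).
\]
The $u_K$ lie on one side of $u'$, at distance at least $1/4$, so the numbers $(u_K-u')^2$ are $4^{-b}/2$-separated.
Each entry is thus nonzero for only $O(1)$ intervals $K$.
It follows that $\|W_{J'}A_J\|_2^2\lesssim\sum_K\|W_{J'}A_K\|_2^2$, which proves \eqref{eq:B3}.

\emph{Separated products.}
Let $K,K'\in\mathcal I_b$ be at distance at least $1/4$.
The matrices $A_{K'}^*W_KA_{K'}$ and $W_K^{1/2}W_{K'}W_K^{1/2}$ have the same nonzero eigenvalues.
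By Th.~\ref{th:ALT} and Cauchy--Schwarz,
\[
\|A_K^*A_{K'}\|_3^3\le\tr(W_K^{3/2}W_{K'}^{3/2})\le\|W_K^{1/2}W_{K'}\|_2\,\|W_{K'}^{1/2}W_K\|_2\le B(b,b)^6w_K^3w_{K'}^3 .
\]
Summing over subintervals, we obtain for distinct non-adjacent $J,J'\in\mathcal I_2$
\begin{equation}\label{eq:sep}
\|A_J^*A_{J'}\|_3\le2^bB(b,b)^2\,w_Jw_{J'} .
\end{equation}

\emph{Iteration.}
Let $\eta$ be the infimum of the exponents $\eta'$ for which $D_\ell\lesssim2^{\eta'\ell}$, and suppose that $\eta>0$.
Fix $k=\lceil3/\eta\rceil$, $\tau=2^{-k-1}$ and $\eta'\in(\eta,\eta+\tau)$.
For large $\ell$, put $b=\lfloor\tau\ell\rfloor$ and $b_j=2^jb$, so that $2b_k\le\ell$.
By \eqref{eq:B2} and \eqref{eq:B3}, for $0\le j<k$,
\[
B(2b_j,b_j)\lesssim B(2b_{j+1},b_{j+1})^{1/2}D_{\ell-b_j}^{1/2}.
\]
Starting with \eqref{eq:B3} and ending with \eqref{eq:B1}, we find
\[
B(b,b)\lesssim\big(2^{\eta'\ell}\big)^{2^{-k}}\prod_{j=0}^{k-1}\big(2^{\eta'(\ell-2^jb)}\big)^{2^{-j-1}}=2^{\eta'\ell-\eta'kb/2}\le2^{\eta'\ell-3b/2}.
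\]
Thus \eqref{eq:sep} gives
\begin{equation}\label{eq:sep2}
\|A_J^*A_{J'}\|_3\lesssim4^{(\eta'-\tau)\ell}\,w_Jw_{J'} .
\end{equation}
For bounded $\ell$ this holds trivially.

Now expand $\|A_{[0,1)}\|_6^2=\|\sum_{I,I'}A_I^*A_{I'}\|_3$.
Equal or adjacent pairs contribute at most $3w_{[0,1)}^2$.
Every other pair lies in a unique pair $J,J'\in\mathcal I_j$, $2\le j\le\ell$, of non-adjacent intervals with adjacent parents, and each $J$ has at most three partners.
Rescale the union of the two parents to $[0,1)$ and apply \eqref{eq:sep2} at level $\ell-j+2$. This yields
\[
D_\ell^2\lesssim1+\sum_{j=2}^\ell4^{(\eta'-\tau)(\ell-j+2)} .
\]
Hence $\eta\le\max\{0,\eta'-\tau\}<\eta$, a contradiction. This proves \eqref{eq:par}.

\emph{From the parabola to the cone.}
Let the $A_I$ now be as in Th.~\ref{th:dec}, and fix an integer $k$.
By merging at most $2^k$ neighbouring intervals, we may assume that $\ell=km$. We may also assume that $m$ is large. Put $\mu=4^{-m}$.

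Label each row and column by the integer part of $1/\mu$ times the first coordinate of its position.
Let $A^{(q)}$ retain the entries of $A$ for which the row label minus the column label is $q$. Then
\[
A^{(q)}=\frac1{2\pi}\int_0^{2\pi}e^{-iq\phi}\,U_\phi A\,\tilde U_\phi^*\,d\phi
\]
for diagonal unitary matrices $U_\phi,\tilde U_\phi$, so $\|A^{(q)}\|_6\le\|A\|_6$.
Only $O(1/\mu)$ values of $q$ occur, and they satisfy $|q\mu|\ge1/(2L)$.
Fix one of them and divide all positions by $q\mu$.
The matrix $A_I^{(q)}$ is then supported on points $\alpha(1,\zeta)$ with $\zeta\in\mathcal P_I$ and $\alpha=1+O(\mu)$.

Let $J\in\mathcal I_{jm}$ with $0\le j<k$.
The map $\alpha(1,\zeta)\mapsto\alpha\Phi_J(\zeta)$ extends to a linear map from $\R^3$ to $\R^2$.
For $K\in\mathcal I_{(j+1)m}$ inside $J$, it takes the support of $A_K^{(q)}$ into the $O(\mu)$-neighbourhood of $\Phi_J(\mathcal P_K)$.
This neighbourhood lies in the corresponding set $\mathcal P$ of level $m$, with $L$ replaced by a constant depending only on $L$.
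By \eqref{eq:par},
\[
\|A_J^{(q)}\|_6^2\lesssim_\ep4^{\ep m}\sum_{K\subset J}\|A_K^{(q)}\|_6^2 .
\]
Applying this for $j=0,\dots,k-1$ and summing over $q$ proves \eqref{eq:dec} with the factor $O_{\ep,k}(2^{(\ep+2/k)\ell})$.
Since $\ep$ and $k$ are arbitrary, the theorem follows.

\section{Proof of Lem.~\ref{lem:conf}}\label{app:conf}

Every distribution satisfies $\chi(r)\gtrsim r$ for $r\le1$. The claim is therefore trivial for bounded $d$, and we assume that $d$ is large.

For a fixed phase, the values of $\Pi$ partition the support of $\nu$ into classes.
Define $E_\theta(v,v')=\sqrt{\nu(v)\nu(v')}/\nu(F)$ if $v$ and $v'$ lie in the same class $F$, and $E_\theta(v,v')=0$ otherwise.
This matrix is an orthogonal projection, and
\begin{equation}\label{eq:joint}
\Pb[V=v,V'=v']=\sqrt{\nu(v)}\;\E[E_\theta(v,v')]\;\sqrt{\nu(v')}.
\end{equation}
A nonzero entry, with $v=(x,s)$ and $v'=(x',s')$, requires
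\begin{equation}\label{eq:coll}
|x-x'+e^{i\theta}(s-s')|\le\sqrt2 .
\end{equation}

Partition $\R^3$ into dyadic cubes of side $d/4$.
Call two cubes \emph{linked} if they contain points $v,v'$ that satisfy $d\le|s-s'|<2d$ and \eqref{eq:coll} for some phase.
Each cube is linked to $O(1)$ others.
Any two points of linked cubes have $3d/4\le|s-s'|\le9d/4$.

For linked cubes $F,F'$, let $A$ be the submatrix of $\E[E_\theta]$ with rows in $F$ and columns in $F'$. By \eqref{eq:joint},
\[
\Pb[V\in\mathcal E\cap F,\ V'\in\mathcal E\cap F']\le\|A\|_6\sqrt{\nu(\mathcal E\cap F)\,\nu(\mathcal E\cap F')}.
\]
The square roots sum to $O(\nu(\mathcal E))$ over linked pairs. It remains to bound $\|A\|_6$.

We treat the four quadrants of phases separately.
After a rotation of the $x$-plane, which preserves the form of \eqref{eq:coll}, it suffices to consider $\theta\in[0,\pi/2)$. Put $u=\tan(\theta/2)$.
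For an interval $I\subset[0,1)$, let $p_I$ be the probability that $u\in I$, and let $A_I$ be the contribution of these phases to $A$.
Then $\|A_I\|_\infty\le p_I$, and $A_I$ has rank at most $n$.

Place the row or column $(x,s)$ at $d^{-1}(s-\Re x,\,-\Im x,\,s+\Re x)$.
Under \eqref{eq:coll}, the difference of the positions is
\[
\frac{s-s'}{d}\,(1+\cos\theta)\,(1,u,u^2)+O(1/d).
\]
Let $I$ range over the dyadic intervals whose length lies in $(\kappa/4,\kappa/2]$.
Since $1/d\le\kappa^2$ and $d$ is large, $A_I$ is supported in $\mathcal C_I$ for an absolute constant $L$.

Let $K$ range over the dyadic intervals of length $1/(2d)$.
A pair of points determines the phase in \eqref{eq:coll} to within $O(1/d)$, so each entry is nonzero in $O(1)$ of the matrices $A_K$. Consequently
\[
\|A_I\|_6^6\le\|A_I\|_\infty^4\|A_I\|_2^2\lesssim p_I^4\sum_{K\subset I}\|A_K\|_2^2\le n\,p_I^4\sum_{K\subset I}p_K^2 .
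\]
By H\"older's inequality,
\[
\sum_I\|A_I\|_6^2\lesssim\Big(\sum_Ip_I^2\Big)^{2/3}\Big(n\sum_Kp_K^2\Big)^{1/3}\le\big(n\,\chi(\kappa)^2\chi(1/d)\big)^{1/3},
\]
where the last step uses $d\theta/du\le2$. Th.~\ref{th:dec} completes the proof.

\section{Proof of Th.~\ref{th:outer}}\label{app:outer}

Constants in this appendix may depend on $\ep$ and $\Lambda$. Put $n_0=M^{3(1-\ep)}$.
We prove two statements about a random point $V$ in an admissible set of $n$ points.
\begin{itemize}
\item[(a)] If $n\le n_0$, then $H(V|\Pi,\theta)=O(1)$.
\item[(b)] The set has a partition into cells of at most $n_0$ points, not depending on the realization of $\theta$, such that the cell $\Gamma$ containing $V$ satisfies
$H(\Gamma|\Pi,\theta)\le\frac13\log(1+n/n_0)+O(1)$.
\end{itemize}
Applying (a) conditionally on $\Gamma$ and adding (b) gives $G(n)\le\frac13\log(1+n/n_0)+O(1)$.
The theorem then follows from Lem.~\ref{lem:equiv}.

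\subsection*{Proof of (a)}

Say that a pair has \emph{scale} $d$, a power of two, if $d\le|D|<2d$.
For $d\le M^2$, use Lem.~\ref{lem:conf} with $\kappa=d^{-1/2}$.
A cube of side $d$ has at most $d$ points, and \eqref{eq:arc} gives $\chi(1/d)\le\chi(\kappa)\lesssim d^{-1/2}$. Thus
\begin{equation}\label{eq:near}
\Pb[\text{scale }d]\lesssim d^{-1/13},\qquad d\le M^2 .
\end{equation}

For $d>M^2$, we must avoid a loss from the number of scales.
Let $B(v,r)$ denote the closed ball, and define
\[
\mathcal E_d=\{v\in\operatorname{supp}\nu:\ \nu(B(v,13d))\ge2\nu(B(v,d/M))\}.
\]
The mass of a growing ball around $v$ can double at most $\log(1/\nu(v))$ times.
Hence $v$ belongs to at most $\lceil\log(13M)\rceil\log(1/\nu(v))$ of these sets, and
\begin{equation}\label{eq:doubling}
\sum_d\nu(\mathcal E_d)\lesssim H(V)\log M\lesssim\log^2M .
\end{equation}
Lem.~\ref{lem:conf} with $\kappa=1/M$ gives
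\begin{equation}\label{eq:both}
\Pb[V,V'\in\mathcal E_d,\ \text{scale }d]\lesssim\nu(\mathcal E_d)\,M^{\ep/4}(n_0/M^3)^{1/6}=\nu(\mathcal E_d)\,M^{-\ep/4}.
\end{equation}

Two support points outside $\mathcal E_d$ that are within $12d$ of each other are in fact within $2d/M$.
Indeed, otherwise their small balls would be disjoint, and the point with the lighter small ball would belong to $\mathcal E_d$.
By \eqref{eq:coll}, a pair of scale $d$ has $d\le|V-V'|\le6d$, so at least one of its points is in $\mathcal E_d$.

Given $V=v\in\mathcal E_d$, the possible partners of scale $d$ outside $\mathcal E_d$ form a set of diameter at most $2d/M$.
By \eqref{eq:coll}, reaching this set confines $\theta$ to an arc of length $O(1/M)$.
This has probability $O(1/M)$, since $\theta$ is independent of $V$.
The distribution of $(V,V')$ is symmetric, so \eqref{eq:doubling} and \eqref{eq:both} now give
\begin{equation}\label{eq:far}
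\Pb[\text{scale}>M^2]\lesssim M^{-\ep/4}\log^2M .
\end{equation}

Let $D_0=0$ on the event in \eqref{eq:far}, and $D_0=D$ otherwise. Then
\[
H(V|\Pi,\theta)\le H(V|V')\le1+H(D_0)+\Pb[\text{scale}>M^2]\log n_0 .
\]
The right side is $O(1)$ by \eqref{eq:int}, \eqref{eq:near} and \eqref{eq:far}.

\subsection*{Proof of (b)}

The argument applies Han's inequality \cite{Han} along a compressed octree, a standard structure in computational geometry.

\emph{The cells.}
Enclose the set in a half-open cube whose side is a power of two, and subdivide it dyadically down to side one.
A unit cube contains at most one point.
Repeatedly choose a minimal cube containing more than $n_0/8$ remaining points, mark it, and remove these points as one cell.
When no such cube is left, mark the root and let the remaining points form the last cell.
Each cell has at most $n_0$ points, and at most $n_1=1+8n/n_0$ cubes are marked.
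The cell of a point is determined by the smallest marked cube containing it.

\emph{Three phases.}
Let $F_\theta^{-1}$ be the quantile function of $\theta\in[0,2\pi)$.
For $z$ uniform on $(0,1)$, put $\theta_k=F_\theta^{-1}((z+k-1)/3)$, $k=1,2,3$.
The average of their distributions is $P_\theta$.
Each closed arc between cyclically consecutive $\theta_k$ has probability at least $1/3$.
By \eqref{eq:arc} and $M\ge6\Lambda$, it has length at least $1/(6\Lambda)$.
Let $\Pi_k$ be the value of $\Pi$ at the phase $\theta_k$. It suffices to show, for each fixed $z$, that
\begin{equation}\label{eq:three}
\sum_{k=1}^3H(\Gamma|\Pi_k)\le\log n_1+O(1).
\end{equation}

The vectors $g_k=(-e^{i\theta_k},1)$ form a basis of $\R^3$ with bounded condition number.
Write $v=v_*+\sum_kt_kg_k$, where $v_*$ is chosen so that the coordinates of all points of the set are nonnegative.
Let $\tau_k$ be the pair $(\lfloor t_j\rfloor)_{j\ne k}$, evaluated at $V$.
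The map $\pi_{\theta_k}$ annihilates $g_k$ and sends the other two vectors to two sides of the triangle with vertices $e^{i\theta_j}$.
The area of this triangle is bounded below. Hence
\begin{equation}\label{eq:tau}
H(\tau_k|\Pi_k)=O(1).
\end{equation}

\emph{A second tree.}
Build a dyadic tree of \emph{skew cubes} in the coordinates $(t_1,t_2,t_3)$, down to side one.
Its root contains the set and has side at least that of the first root.
Mark the root, and mark every skew cube that meets a marked cube of the same side.
This marks $O(n_1)$ skew cubes.

Suppose that the smallest marked skew cube containing $v$ has side $\lambda$.
Every marked ordinary cube containing $v$ then has side at least $\lambda$.
The cell of $v$ is thus determined by the ordinary cube of side $\lambda$ that contains $v$.
So the smallest marked skew cube determines the cell up to $O(1)$ choices.

Let $\mathcal T$ consist of the marked skew cubes and the smallest common ancestors of pairs of them.
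It is closed under taking smallest common ancestors, and $|\mathcal T|=O(n_1)$.
Describe $V$ by the following procedure, starting at the root.
\begin{enumerate}
\item If the current cube has side one, stop. Otherwise reveal the octant containing $V$, using one bit for each coordinate.
\item This octant contains at most one maximal member of $\mathcal T$. If there is none, stop.
Otherwise reveal, for each coordinate, whether it lies in the corresponding side of that member.
If all three do, move to that member and return to step 1. If not, stop.
\end{enumerate}
The transcript $\beta=(\beta_1,\beta_2,\dots)$, padded with zeros, is a sequence of triples of bits.
It takes at most $64|\mathcal T|$ values and determines the smallest marked skew cube containing $V$. Therefore
\begin{equation}\label{eq:beta}
H(\beta)\le\log n_1+O(1),\qquad H(\Gamma|\beta)=O(1).
\end{equation}
Given the earlier triples, the two bits $\beta_{j,l}$ with $l\ne k$ are functions of $\tau_k$. By the chain rule,
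\[
\sum_{k=1}^3H(\beta|\tau_k)\le\sum_j\sum_{k=1}^3H\big(\beta_{j,k}\,\big|\,\beta_{<j},(\beta_{j,l})_{l\ne k}\big)\le\sum_jH(\beta_j|\beta_{<j})=H(\beta).
\]
Together with \eqref{eq:tau} and \eqref{eq:beta}, this proves \eqref{eq:three}.

\section{Proof of Th.~\ref{th:inner}}\label{app:inner}

\emph{The lattice.}
For $a=(a_0,a_1,a_2)\in\Z^3$, define
\[
s(a)=n^2(a_0+\xi a_1+\xi^2a_2),\qquad x(a)=-n^2(a_0+2\omega a_1+\omega^2a_2).
\]
Let $q/p\in[0,1]$, with $p\ge1$, and let $w=(p^2,pq,q^2)$.
Since $2\Re\omega=\xi$ and $|\omega|=\xi$, we have $s(w)=n^2|p+\omega q|^2$ and $x(w)=-n^2(p+\omega q)^2$. Hence
\begin{equation}\label{eq:null}
x(w)+e^{i\varphi(q/p)}s(w)=0 .
\end{equation}

There is an absolute constant $c_1$ such that every $y\in[0,n^3)$ has some $a\in\Z^3$ with
\begin{equation}\label{eq:cover}
\max_j|a_j|\le c_1n,\qquad|s(a)-y|\le c_1 .
\end{equation}
To see this, embed $\Z[\xi]$ as a lattice in $\R\times\mathbb C$ by $\gamma\mapsto(\gamma,\gamma')$, where $\xi'=\xi e^{2\pi i/3}$.
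The number $\rho=\xi-1\in(0,1)$ is a unit, so $|\rho'|=\rho^{-1/2}$.
Choose $k\ge0$ with $\rho n^{-2}<\rho^k\le n^{-2}$, and choose a lattice point $(\gamma,\gamma')$ within $O(1)$ of $(yn^{-2}\rho^{-k},0)$.
Then $\rho^k\gamma$ is within $O(n^{-2})$ of $yn^{-2}$, and both of its embeddings are $O(n)$.
Its coordinates in the basis $1,\xi,\xi^2$ satisfy \eqref{eq:cover}.

\emph{Encoding.}
Write $S=n^3K+y$, with $K\in\Z$ and $y\in[0,n^3)$.
Let $a$ be the lexicographically first vector satisfying \eqref{eq:cover}. Send
\[
X=U+x(a),\qquad U\sim\mathcal{CN}(0,P/2)\ \text{independent of }S .
\]
Since $|x(a)|=O(n^3)$, the power constraint holds when $c_0$ is large enough.
By Th.~\ref{th:GP}, the rate $h(Y|\theta)-h(Y-U|\theta)$ is achievable.

\emph{The rate.}
The estimate $\Re(e^{-i\theta}Y)$ of $S$ has mean square error at most $1+P$. Therefore
\begin{equation}\label{eq:hY}
h(Y|\theta)=h(U+Z)+I(S;Y|\theta)\ge\log(1+P)+\frac12\log\max\Big\{1,\frac{Q}{1+P}\Big\}-O(1).
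\end{equation}
Given $\theta$, let $q/p$ be a fraction as in the hypothesis. Then
\[
Y-U=e^{i\theta}n^3K+\big[x(a)+e^{i\varphi(q/p)}s(a)\big]+Z+O(1),
\]
where the last term is a uniformly bounded random variable.

By \eqref{eq:null}, the bracket does not change when $w$ is added to $a$.
Each of its values is thus taken at a vector $a$ of the box in \eqref{eq:cover} for which $a+w$ is outside the box.
The entries of $w$ are at most $m^2$, so there are $O(n^2m^2)$ such vectors.
Also $H(K)\le\log(\sqrt Q/n^3)+O(1)$, because $Q\ge n^6$. It follows that
\[
h(Y-U|\theta)\le\frac12\log Q-\log(n/m^2)+O(1).
\]
Subtracting this from \eqref{eq:hY} proves the theorem.

\section{Proof of Th.~\ref{th:third}}\label{app:third}

We use the classical fact that a fixed interval $I\subset[0,1]$ contains $(3/\pi^2+o(1))|I|m^2$ reduced fractions with denominator at most $m$.

Let $\delta_0=1$, and let $[0,1]$ be the only interval of generation zero.
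Given the intervals of generation $k-1$, each of length $\delta_{k-1}$, choose a large integer $m_k$ and put $\delta_k=m_k^{-2/s'}$.
In the middle half of each interval, select $b_k=\lfloor\delta_{k-1}m_k^2/10\rfloor$ fractions with denominator at most $m_k$.
The closed intervals of length $\delta_k$ centred at them form generation $k$.
Give each of them mass $p_k=(b_1\cdots b_k)^{-1}$, with $p_0=1$.
For $m_k$ large enough, these intervals are disjoint and nested in the previous generation, and $p_k\le\delta_k^s$.
Let $t$ have the limiting distribution, and put $\theta=\varphi(t)$.

The selected fractions are $m_k^{-2}$-separated.
An interval of length $r\in[\delta_k,\delta_{k-1})$ therefore has mass at most
\[
(2rm_k^2+1)p_k\lesssim p_{k-1}\,r/\delta_{k-1}+p_k\lesssim r^s .
\]
Since $\varphi$ is bi-Lipschitz, $P_\theta$ has exponent $s$.
Now apply Th.~\ref{th:inner} with $n=\delta_k^{-1/3}$, $m=m_k$ and $P=Q=c_0\delta_k^{-2}$. It gives
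\[
C\ge\frac12\log P+\Big(\frac13-s'\Big)\frac12\log P-O(1),
\]
and the claim follows as $k\to\infty$.

\section{Proof of Cor.~\ref{cor:exc}}\label{app:exc}

By countable stability of dimension, it suffices to show the following: for $0<u<a<\dim F$, the Borel set $\Theta=\{\theta:\dim\pi_\theta F<u\}$ has dimension at most $a/2$.
Suppose not.
Frostman's lemma gives a distribution $P_\theta$ on $\Theta$ of exponent $s>a/2$.
It also gives a distribution $\mu$ on $F$ under which balls of radius $r$ have mass $O(r^a)$.

For $\delta=2^{-k}$, call a dyadic square of side $\delta$ \emph{heavy} for $\theta$ if its preimage under $\pi_\theta$ has $\mu$-mass at least $\delta^u$.
Let $q_k$ be the probability, under $\mu\times P_\theta$, that $\pi_\theta v$ lies in a heavy square.
For $\theta\in\Theta$, the mass distribution principle shows that this happens for infinitely many $k$, for $\mu$-almost every $v$.
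Hence $\sum_kq_k=\infty$.

Draw $\lceil\delta^{-a}\rceil$ independent points from $\mu$, dilate them by $1/\delta$, and let $V$ have their empirical distribution.
By the Chernoff and union bounds, the following hold outside an event of probability $O(\delta)$ over the sample and $\theta$:
\begin{itemize}
\item every dyadic cube of side $d\ge1$ contains $O(kd^a)$ sample points;
\item the preimage of every dilated heavy square contains at least $\delta^{u-a}/2$ sample points.
\end{itemize}
Let $d_1$ be a power of two comparable to $\delta^{-(a-u)/(2a)}$.
When both properties hold and $\Pi$ is a dilated heavy square, the conditional probability of $|D|<d_1$ is $O(kd_1^a\delta^{a-u})$.
On the other hand, for a sample with the first property, Lem.~\ref{lem:conf} with $\kappa=d^{-1/2}$ gives
\[
\Pb[|D|\ge d_1]\lesssim k\sum_{d\ge d_1}d^{\ep+(a-2s)/6},
\]
where the sum is over powers of two.
Averaged over the sample, $(\delta V,\theta)$ has distribution $\mu\times P_\theta$.
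Taking $\ep$ small, we conclude that $q_k\lesssim k2^{-ck}$ for some $c>0$.
This contradicts $\sum_kq_k=\infty$.

\end{document}
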